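# PARTIAL CONVEXITY AS A CONSTRAINT QUALIFICATION FOR ANALYTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Arrow and Uzawa ([3], Theorem 3; see also [2]) showed that the Lagrange method is valid for constraints $g^j(x)\ge 0$ whenever the functions $g^j$ with indices in a certain set $E'$ are convex, however degenerate their gradients may be. This paper asks how much convexity is needed. For $m$ real analytic inequality constraints in $n$ variables, $m\le n$, it will be shown that the Arrow-Uzawa Constraint Qualification holds at every feasible point provided that

> *the sum of the $n-m+1$ smallest eigenvalues of the Hessian of each constraint function is everywhere nonnegative.*

The condition is convexity when $m=n$ and subharmonicity when $m=1$. Thus the theorem of Arrow and Uzawa and the boundary point lemma of Hopf [13] stand at the two ends of one scale.

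The basic result is Theorem 1, which gives a general eigenvalue condition for the Constraint Qualification. It applies to constraints that are analytic or, more generally, of class $C^2$ and definable in an o-minimal structure. It admits nonlinear equalities, which Theorem 3 of [3] does not. In Theorem 2 the hypotheses are confined to the nonconvex constraints in $E'$, so that the Arrow-Uzawa theorem is included. In Theorem 3 the displayed condition is proved to be the weakest convex, orthogonally invariant restriction on the Hessians that justifies the Lagrange method for $m$ analytic inequalities. A closing remark shows that the definability assumption cannot simply be omitted.

Gould and Tolle [9] proved that the Lagrange method is valid for every maximand exactly when Guignard's qualification holds, but that qualification requires knowledge of the tangent cone. The usual conditions on the constraint functions, including quasinormality [12] and cone continuity [1], imply that every locally constrained direction is tangent to the constraint set. They therefore fail at the origin for the harmonic constraint $x_1x_2x_3\ge0$. The closest earlier work known to me is Arutyunov's theory of abnormal problems ([4], [5]). It yields multipliers when certain Hessians at the point itself have sufficiently many positive eigenvalues, and so does not apply when they vanish. Hamada, Hayano and Teramoto [10] have decided Guignard's qualification for the singularities of generic four-parameter families. Here no bound is placed on the order of degeneracy.

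The functions satisfying the displayed condition are the $(n-m+1)$-plurisubharmonic functions studied by Harvey and Lawson [11]. A minimum of several such functions retains only a degenerate elliptic inequality (compare Słodkowski [16] in the complex case), and for that inequality Hopf's lemma is false [6]. Definability is used to overcome this difficulty.

## 2. Definitions and Preliminary Lemmas

Let $g=(g^1,\dots,g^m)$ be defined on an open subset of $\mathbb R^n$, and let $I$ be the set, possibly empty, of indices of equality constraints. The constraint set is

$$C=\{x:\ g^j(x)\ge0\ \ (j\notin I),\quad g^j(x)=0\ \ (j\in I)\}.\tag{1}$$

We fix $\bar x\in C$ and assume throughout that $g$ is differentiable at $\bar x$. Subscripts $x$ and $xx$ denote gradients and Hessians, and a bar denotes evaluation at $\bar x$. The set of *effective* indices is $E=\{j:g^j(\bar x)=0\}$.

As in [3], a vector $\xi$ is *attainable* if there is a continuous path $\psi(\theta)$ in $C$, $0\le\theta\le\bar\theta$, with $\psi(0)=\bar x$ and $\psi'(0)=\xi$. Let $A$ be the set of attainable directions and $K_1$ the closed convex cone which it spans. The *locally constrained* directions form the cone

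$$K_2=\{\xi:\ \bar g^j_x\xi\ge0\ \ (j\in E),\quad \bar g^j_x\xi=0\ \ (j\in I)\},\tag{2}$$

and $A\subset K_2$ ([3], Lemma 1). The Constraint Qualification at $\bar x$ is

$$K_2\subset K_1.\tag{CQ}$$

The constraints are *Lagrange regular* at $\bar x$ if, for every differentiable $f$ maximized over $C$ at $\bar x$, there are multipliers $y_j$, nonnegative for $j\notin I$, with $\bar f_x+\sum_{j\in E}y_j\bar g^j_x=0$. Condition (CQ) implies Lagrange regularity ([3], Theorem 1, each equality being written as two inequalities).

The eigenvalues of a quadratic form $H$ are written $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$. An index exceeding the dimension denotes the smallest eigenvalue, and $\lambda^+=\max(\lambda,0)$. If $H_V$ is the restriction of $H$ to a nonzero subspace $V$ of codimension $d$, the minimax principle gives

$$\lambda_s(H_V)\ge\lambda_{s+d}(H)\qquad(s\ge1).\tag{3}$$

For $1\le p\le n$, let

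$$\mathcal P_p=\{H:\ \lambda_{n-p+1}(H)+\dots+\lambda_n(H)\ge0\}.\tag{4}$$

The sum in (4) is the least trace of $H$ on a $p$-dimensional subspace, so $\mathcal P_p$ is a closed convex cone. A $C^2$ function whose Hessians lie in $\mathcal P_p$ is called *$p$-plurisubharmonic*.

Finitely many functions will be called *tame* at $\bar x$ if, on some open ball about $\bar x$, they are of class $C^2$ and definable in one o-minimal expansion of the real field. Real analytic functions are tame. Sets described by first-order formulas in definable data are definable, and we use the following standard facts ([7], [8]).

(5) A definable subset of the line is a finite union of points and intervals. A definable function of one variable is $C^1$ and monotone on each of finitely many open intervals which cover all but finitely many points of its domain.

(6) Every definable family of nonempty sets has a definable selection.

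(7) The critical values of a definable $C^1$ map form a null set. (This is Sard's theorem, applied on the cells of a sufficiently smooth cell decomposition.)

**Lemma 1.** *Let $\bar x=0$, let $C$ be definable near $0$, and let $a\xi\le0$ for all $\xi\in A$. Then, for each $\varepsilon>0$, the origin is an isolated point of $C\cap\{x:ax\ge\varepsilon|x|\}$.*

Proof: Otherwise, by (5) and (6), this set contains a point $\psi(\theta)$ of norm $\theta$ for each small $\theta>0$, with $\psi$ definable. By (5), $\psi$ is continuous for small $\theta$, and $\psi(\theta)/\theta$ has a limit $\xi$. Then $\xi\in A$ and $a\xi\ge\varepsilon$, a contradiction. Q.E.D.

A definable set $\Lambda\subset\mathbb R^n\times\mathbb R^n$ is called *isotropic* if $\pi(\tau)x'(\tau)=0$ along every definable $C^1$ curve $(x(\tau),\pi(\tau))$ in $\Lambda$. The *limit* of a definable family $\Lambda_t$, $0<t<1$, is the set of limits of convergent sequences of points of $\Lambda_{t_k}$ with $t_k\to0$. It is definable. The next lemma is a form of a known fact (see [14], Section 8.3, for the subanalytic theory), and a proof is included for completeness.

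**Lemma 2.** *The limit of a definable family of isotropic sets is isotropic.*

Proof: Suppose that a definable property of $(t,\tau)$ holds, for each $\tau$ in an interval, when $t$ is sufficiently small. Then it holds on a rectangle $(0,\delta)\times T$, because a threshold for $t$ can be chosen definably and is continuous on a subinterval. This observation will be used twice.

Let $\gamma=(x,\pi)$ be a definable $C^1$ curve in the limit, and suppose that $\pi x'\ne0$ on an interval, to which we restrict $\tau$. For each $\tau$, the distance from $\gamma(\tau)$ to $\Lambda_t$ has lower limit zero as $t\to0$, and hence tends to zero by (5). By (6), there are points $\gamma_t(\tau)=(x_t(\tau),\pi_t(\tau))\in\Lambda_t$, definable in $(t,\tau)$, which converge to $\gamma(\tau)$ for each $\tau$.

For fixed $t$, the curve $\gamma_t$ is $C^1$ outside a finite set. The set of $(t,\tau)$ at which it is not locally $C^1$ in $\tau$ therefore contains no rectangle. By (5) and the observation, we may shrink the interval so that $\gamma_t$ is $C^1$ on it for all small $t$.

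Let $F(t,\tau)$ be a coordinate of $x_t(\tau)-x(\tau)$. The limit of $\partial F/\partial\tau$ as $t\to0$ exists in $[-\infty,\infty]$ and is definable in $\tau$. If it were nonzero for infinitely many $\tau$, then $\partial F/\partial\tau$ would have one sign and be bounded away from zero on a rectangle. This is impossible, since $F\to0$ for each $\tau$. Thus $x_t'(\tau)\to x'(\tau)$ for some $\tau$, and there $\pi x'=\lim\pi_tx_t'=0$, a contradiction. Q.E.D.

Second-order conditions on a subspace of bounded codimension, such as (9) below, go back to Arutyunov [4]. We shall need the further information (10), in which $\Lambda$ does not depend on the function $b$.

**Lemma 3.** *Let $\varphi^1,\dots,\varphi^M$ be definable $C^2$ functions on an open ball, and let $w=\max_i\varphi^i$. There is an isotropic set $\Lambda$ with the following property. If $b$ is $C^2$ near $x$ and $w-b$ has a local minimum at $x$, then there are a set $J\subset\{i:\varphi^i(x)=w(x)\}$, weights $v_i\ge0$ $(i\in J)$ with sum one, and a subspace $W$ of codimension $|J|-1$, such that*

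$$\sum_{i\in J} v_i\varphi^i_x(x)=b_x(x),\tag{8}$$

$$\sum_{i\in J} v_i\varphi^i_{xx}(x)-b_{xx}(x)\ \text{ is positive semidefinite on }W,\tag{9}$$

$$(x,\pi)\in\Lambda\quad\text{for all }\pi\in W^\perp.\tag{10}$$

Proof: For $z\in\mathbb R^M$ and a nonempty set $J$ of indices, let $S(J,z)$ be the set on which the functions $\varphi^i+z_i$, $i\in J$, are all equal. Let $N_J(y)$ be the span of the differences $\varphi^i_x(y)-\varphi^l_x(y)$, $i,l\in J$.

Apply (7) to the maps $(\varphi^i-\varphi^l)_{i\in J-\{l\}}$, where $l\in J$. It follows that almost every $z$ has this property: for every $J$, the space $N_J(y)$ has dimension $|J|-1$ at each $y\in S(J,z)$. Then $S(J,z)$ is a $C^2$ manifold with normal spaces $N_J(y)$. By (6), choose such a vector $z(t)$, definably in $t$, with $|z(t)|<t$. Put

$$\Lambda_t=\bigcup_J\{(y,\pi):\ y\in S(J,z(t)),\ \pi\in N_J(y)\}.$$

Each member of the union is isotropic. By (5), a definable curve in $\Lambda_t$ lies piecewise in single members, so $\Lambda_t$ is isotropic. Let $\Lambda$ be the limit of this family. It is isotropic by Lemma 2.

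Now let $b$ and $x$ be given. Subtracting $|y-x|^4$ from $b(y)$, we may suppose the minimum strict. Then $\max_i(\varphi^i+z_i(t))-b$ has local minima $x_t\to x$. Let $J_t$ be the set of indices attaining the maximum at $x_t$. By the first-order condition, there are weights $v_i^t\ge0$ on $J_t$, with sum one, such that $\sum v^t_i\varphi^i-b$ has zero gradient at $x_t$. This function also has a local minimum at $x_t$ on the manifold $S(J_t,z(t))$. Its Hessian is therefore positive semidefinite on the tangent space $W_t=N_{J_t}(x_t)^\perp$.

Along a sequence $t\to0$, the set $J_t$ is constant and $v^t$ and $W_t$ converge. The limits satisfy (8)-(10). Q.E.D.

## 3. An Eigenvalue Condition for the Constraint Qualification

For $x\notin C$, let $s(x)$ be the number of constraints violated at $x$. An $m$-vector $u$ will be called *corrective* at $x$ if $u_j\ge0$ for $j\notin I$, and $u_jg^j(x)<0$ whenever $u_j\neq0$. Near $\bar x$, such a vector involves only effective constraints. Writing $ug=\sum u_jg^j$, we consider the following condition.

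**(H)** There is a constant $\kappa\ge0$ such that, for all $x\notin C$ near $\bar x$ and all $u$ corrective at $x$,

$$-\lambda_n\big(ug_{xx}(x)\big)\le\kappa\Big[\lambda_{s(x)}\big(ug_{xx}(x)\big)^++|ug_x(x)|\Big].\tag{11}$$

For convex inequality constraints, (11) holds with $\kappa=0$.

**Theorem 1.** *If the effective constraint functions are tame at $\bar x$ and (H) holds, then (CQ) holds at $\bar x$.*

Proof: We may suppose that $\bar x=0$ and that $E$ is not empty. Let the functions $\varphi^i$ be the $-g^j$, $j\in E$, together with the $g^j$, $j\in I$. Put $w=\max_i\varphi^i$, so that $C=\{w\le0\}$ near the origin.

Let $\Lambda$ be given by Lemma 3, and let $\Lambda^*$ be the limit of the isotropic sets $\{(x/t,\pi):(x,\pi)\in\Lambda\}$. By Lemma 2, $\Lambda^*$ is isotropic. If it contains $(y,\pi)$, it contains $(\tau y,\pi)$ for all $\tau>0$. Hence

$$\pi y=0\quad\text{for all }(y,\pi)\in\Lambda^*.\tag{12}$$

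Suppose that (CQ) fails. By separation, there are unit vectors $a$ and $\xi^0$ such that

$$a\xi\le0\ \ (\xi\in A),\qquad \xi^0\in K_2,\qquad a\xi^0>0.\tag{13}$$

Fix $\varepsilon$ with $0<\varepsilon<a\xi^0$. By Lemma 1, there is $\delta>0$ such that $w$ is positive at every nonzero point of

$$D=\{x:\ ax\ge\varepsilon|x|,\ |x|\le\delta\}.$$

On $D$ define

$$b(x)=(ax)^{3/2}-(\varepsilon|x|)^{3/2},\tag{14}$$

and for $c>0$ let $x_c$ minimize $w-cb$ over $D$.

Since $\xi^0\in K_2$, the value $w(\theta\xi^0)$ is at most a constant times $\theta^2$ for small $\theta>0$. On the other hand, $b(\theta\xi^0)$ is a positive constant times $\theta^{3/2}$. The minimum is therefore negative, so that $x_c\ne0$ and

$$0<w(x_c)<cb(x_c)\le c\delta^{3/2}.$$

It follows that $ax_c>\varepsilon|x_c|$, and that $x_c\to0$ as $c\to0$. For small $c$, then, $x_c$ is interior to $D$, and Lemma 3 applies to $cb$ at $x_c$.

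Because $w(x_c)>0$, the indices in $J$ come from distinct violated constraints. Thus $|J|\le s(x_c)$, and $\sum v_i\varphi^i=-ug$ with $u$ corrective at $x_c$. Write

$$H=ug_{xx}(x_c),\qquad r=|x_c|,\qquad \alpha=ax_c/r,\qquad \rho=\tfrac34\,c\,r^{-1/2}.$$

The Hessian of $|x|^{3/2}$ is at most $\frac32|x|^{-1/2}$ times the identity, and $|b_x|\le3|x|^{1/2}$. Hence (8) and (9) give

$$|ug_x(x_c)|\le4\rho r,\qquad \xi H\xi\le\rho\big[2\varepsilon^{3/2}|\xi|^2-\alpha^{-1/2}(a\xi)^2\big]\quad(\xi\in W).\tag{15}$$

Let $\pi_c$ be the orthogonal projection of $a$ on $W^\perp$. By (10), $(x_c,\pi_c)\in\Lambda$. If $\pi_c\ne a$, then $W\ne\{0\}$, and (3) and (15) yield

$$\lambda_{s(x_c)}(H)\le\lambda_{|J|}(H)\le\lambda_1(H_W)\le2\rho\varepsilon^{3/2}.$$

Taking $\xi=a-\pi_c$ in (15), we also have

$$-\lambda_n(H)\ge\rho\big[\alpha^{-1/2}|a-\pi_c|^2-2\varepsilon^{3/2}\big].$$

Substitute these estimates in (11) and divide by $\rho$. With $B=(2+2\kappa)^{1/2}$, the result is

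$$|a-\pi_c|^2\le\alpha^{1/2}\big(B^2\varepsilon^{3/2}+4\kappa r\big).\tag{16}$$

This inequality is trivially true if $\pi_c=a$.

As $c\to0$, the bounded family $(x_c/|x_c|,\pi_c)$ has a limit point $(y,\pi)\in\Lambda^*$, for which

$$|y|=1,\qquad ay\ge\varepsilon,\qquad |a-\pi|^2\le B^2(ay)^{1/2}\varepsilon^{3/2}.\tag{17}$$

In particular, $|a-\pi|\le B\,ay$. By (12), we also have $ay=(a-\pi)y\le|a-\pi|$, so that (17) gives $ay\le B^{4/3}\varepsilon$.

Neither $\Lambda^*$ nor $B$ depends on $\varepsilon$. The function $ay$ therefore takes arbitrarily small positive values on the definable set

$$Z=\{(y,\pi)\in\Lambda^*:\ |y|=1,\ |a-\pi|\le B\,ay\}.$$

By (5) and (6), $Z$ contains a definable $C^1$ curve $(y(\tau),\pi(\tau))$, $0<\tau<\tau_0$, with $ay(\tau)=\tau$ and with each coordinate of $y(\tau)$ monotone. Since $\Lambda^*$ is isotropic,

$$1=ay'(\tau)=\big(a-\pi(\tau)\big)y'(\tau)\le B\tau\,|y'(\tau)|.$$

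Hence the curve $y(\tau)$ has infinite length. This is impossible, because its coordinates are bounded and monotone. Q.E.D.

The last step uses the finite length of a definable curve in the manner of Kurdyka [15].

**Corollary 1.** *Let there be one constraint, with $g$ tame at $\bar x$. Let $G(x)$ be a bounded, uniformly positive definite symmetric matrix and $h(x)$ a bounded vector. Suppose that near $\bar x$ the expression $\operatorname{tr}(Gg_{xx})+hg_x$ is nonnegative if the constraint is an inequality, and zero if it is an equality. Then (CQ) holds.*

Proof: Choose $\beta$ so that $|h|\le\beta$ and the eigenvalues of $G$ lie in $[1/\beta,\beta]$. If $u$ is corrective and $H=ug_{xx}$ has $\lambda_n(H)<0$, then

$$-\beta|ug_x|\le\operatorname{tr}(GH)\le n\beta\lambda_1(H)^++\lambda_n(H)/\beta.$$

Thus (H) holds with $\kappa=n\beta^2$. Q.E.D.

This is the case corresponding to Hopf's lemma [13].

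**Corollary 2.** *Let the effective constraint functions be tame at $\bar x$. Suppose that $u\bar g_{xx}$ has at least $|E|$ positive eigenvalues whenever $u\ne0$, $u\bar g_x=0$, and $u$ is corrective at points arbitrarily near $\bar x$. Then (CQ) holds.*

Proof: The Hessians are bounded near $\bar x$. If (H) fails, there are therefore points $x_k\to\bar x$ and corrective unit vectors $u^k\to u$ for which the bracket in (11) tends to zero. Then $u\bar g_x=0$ and $\lambda_{|E|}(u\bar g_{xx})\le0$. Moreover, $u$ is corrective at $x_k$ for large $k$. This contradicts the hypothesis. Q.E.D.

For tame constraints, Corollary 2 combines an index condition of Arutyunov's kind with the quasinormality of Hestenes [12], which is the case where no such $u$ exists.

## 4. Partially Convex Constraints

Let

$$E'=\{j\in E:\ \bar g^j_x\xi=0\text{ for all }\xi\in K_2\},\qquad E''=E-E'.\tag{18}$$

Then $I\subset E'$. When $I$ is empty, $E'$ is the set of [3], by the Minkowski-Farkas Lemma.

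Divide $E'$ into two parts $P$ and $N$, where each constraint in $P$ is either an inequality with $g^j$ convex near $\bar x$ or an affine equality. Put

$$q=|N|+\operatorname{rank}\bar g^P_x+\operatorname{rank}\bar g^E_x-\operatorname{rank}\bar g^{E'}_x.\tag{19}$$

Then $q\le|N|+|P|+|E''|=|E|$.

**Theorem 2.** *Let the functions $g^j$, $j\in N$, be tame at $\bar x$. Suppose that, for some $\kappa\ge0$,*

$$-\lambda_n(H)\le\kappa\,\lambda_q(H)^+\tag{20}$$

*for every nonzero matrix $H=\sum_{j\in N}u_jg^j_{xx}(x)$ with $x$ near $\bar x$ and $u_j\ge0$ for $j\notin I$. Then (CQ) holds at $\bar x$.*

Proof: By (18), there is $\xi^*\in K_2$ with $\bar g^{E''}_x\xi^*>0$. Let $L_0\subset L\subset L_P$ be the null spaces of $\bar g_x^E$, $\bar g_x^{E'}$ and $\bar g^P_x$, respectively. If $\xi$ satisfies those conditions of (2) which have $j\in E'$, then $\xi^*+t\xi\in K_2$ for small $t>0$. Hence

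(21) the locally constrained directions of the subsystem $E'$ are exactly the vectors of $L$.

Suppose that (CQ) fails, and take $a$ and $\xi^0$ as in (13). Adding a small multiple of $\xi^*$ to $\xi^0$, we may assume $\bar g^{E''}_x\xi^0>0$. Let $L'$ be a complement of $L$ in $L_P$, and put

$$V_0=(L_0\cap a^\perp)\oplus\mathbb R\xi^0,\qquad V=V_0\oplus L'.$$

Then $V\subset L_P$ and $V\cap L=V_0$. Since $\dim V_0\ge\dim L_0$, the codimension of $V$ is at most $q-|N|$.

Consider the constraints $N$ alone, restricted to $\bar x+V$. By (21), their cone of locally constrained directions is $V_0$. By (3), the smallest eigenvalue of $H_V$ is at least $\lambda_n(H)$, and

$$\lambda_s(H_V)\ge\lambda_q(H)\qquad(1\le s\le|N|).$$

Thus (20) implies (H) for the restricted system. That system satisfies (CQ) by Theorem 1, trivially so if $N$ is empty. Since $\xi^0\in V_0$ and $a\xi^0>0$, it has an attainable direction $\xi\in V_0$ with $a\xi>0$. Let $\psi$ be a corresponding path in $\bar x+V$.

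Write $\xi=\xi^1+\beta\xi^0$ with $\xi^1\in L_0\cap a^\perp$. Then $\beta>0$, and so $\bar g^{E''}_x\xi>0$. Hence $\psi(\theta)$ satisfies the constraints $E''$, as well as the ineffective constraints, for small $\theta$. For $j\in P$,

$$g^j[\psi(\theta)]\ge\bar g^j_x[\psi(\theta)-\bar x]=0,$$

with equality in the affine case. Therefore $\xi\in A$, contrary to (13). Q.E.D.

When $N$ and $I$ are empty, Theorem 2 reduces to Theorem 3 of [3], from whose proof the use of $\xi^*$ is taken.

**Corollary 3.** *Let all constraints be inequalities, and let $1\le p\le n$. Suppose that those functions $g^j$, $j\in E'$, which are not convex near $\bar x$ are tame and $p$-plurisubharmonic near $\bar x$. If at most $n-p+1$ constraints are effective, then (CQ) holds.*

Proof: Let $N$ consist of the nonconvex indices in $E'$. Each matrix $H$ of Theorem 2 lies in $\mathcal P_p$, and $q\le n-p+1$. Hence

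$$0\le\lambda_n(H)+(p-1)\lambda_{n-p+1}(H)\le\lambda_n(H)+(p-1)\lambda_q(H)^+.$$

This is (20) with $\kappa=p-1$. Q.E.D.

Under the sufficient conditions of [3], the set $A$ is already dense in $K_2$. Here the convex hull in the definition of $K_1$ is indispensable. For $x_1x_2x_3\ge0$ at the origin, $A$ consists of four closed octants, while $K_2$ is the whole space.

## 5. Necessity of the Eigenvalue Condition

The counterexamples rest on the standard second-order test for an isolated point.

**Lemma 4.** *Let all constraints be $C^2$ inequalities effective at $\bar x=0$. Suppose that $\sum_j\bar g^j_x=0$, that $K_2\ne\{0\}$, and that $\sum_j\bar g^j_{xx}$ is negative definite on $K_2$. Then the constraints are not Lagrange regular at $0$.*

Proof: If nonzero points of $C$ converged to $0$, a limit $\xi$ of their directions would belong to $K_2$. Expansion of $\sum_j g^j\ge0$ would then give $\xi(\sum_j\bar g^j_{xx})\xi\ge0$. Hence $0$ is isolated in $C$.

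Take $\xi\in K_2$, $\xi\ne0$. For large $\beta$, the function $f(x)=\xi x-\beta|x|^2$ is maximized over $C$ at $0$. Multipliers would imply $\bar f_x\xi\le0$, whereas $\bar f_x\xi=|\xi|^2$. Q.E.D.

**Theorem 3.** *Let $\mathcal F$ be a convex set of symmetric $n\times n$ matrices, invariant under orthogonal changes of coordinates. Let $m\ge1$ and $p=\max(1,n-m+1)$. The following statements are equivalent.*

*(a) Every system of $m$ real analytic inequality constraints whose Hessians lie everywhere in $\mathcal F$ satisfies (CQ) at every feasible point.*

*(b) Every system of $m$ quadratic inequality constraints whose Hessians lie in $\mathcal F$ is Lagrange regular at every feasible point.*

*(c) $\mathcal F\subset\mathcal P_p$.*

Proof: Statement (c) implies (a) by Corollary 3 if $m\le n$, and by Theorem 2 with $N$ empty if $m>n$. Statement (a) implies (b) because (CQ) implies Lagrange regularity.

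Suppose that (c) fails. Since constraints may be repeated, it suffices to contradict (b) when $m\le n$. Diagonalize a matrix of $\mathcal F-\mathcal P_p$ with its eigenvalues in decreasing order, and average over the permutations of the last $p$ coordinates. This gives a matrix $Q\in\mathcal F$ which is negative definite on the subspace $x_1=\dots=x_{m-1}=0$. Put

$$g^j(x)=x_j+\tfrac12xQx\quad(j<m),\qquad g^m(x)=-\sum_{j<m}x_j+\tfrac12xQx.\tag{22}$$

At the origin $K_2$ is that subspace, and Lemma 4 applies. Q.E.D.

In particular, when $m\ge n$, no restriction of this kind weaker than convexity will do. The system (22) also shows that $\lambda_q$ in (20) cannot in general be replaced by $\lambda_{q-1}$. To see this, take $2\le m\le n$ and let $Q$ have $m-1$ diagonal entries $1$ followed by entries $-1$. Then $q=m$.

The count is exact for a familiar class of nonconvex constraints, namely upper bounds on potentials.

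**Corollary 4.** *Let $\sigma>0$ and $m\ge1$. Consider the systems*

$$g^j(x)=c_j-\int|x-y|^{-\sigma}\,d\mu_j(y)\ge0\qquad(j=1,\dots,m),\tag{23}$$

*where the $\mu_j$ are finite positive measures with compact support and $x$ lies outside the supports. If $m\le n-\sigma-1$, every such system satisfies (CQ) at every feasible point. Otherwise, some such system fails to be Lagrange regular at a feasible point.*

Proof: The Hessian of $-|x|^{-\sigma}$ is a positive multiple of a matrix with eigenvalues $1,\dots,1,-\sigma-1$. It lies in $\mathcal P_p$ when $p\ge\sigma+2$. The functions (23) are analytic, so Corollary 3 with $p=n-m+1$ gives the first assertion.

For the second we may again take $m\le n$, so that $p=n-m+1<\sigma+2$. Let $z^1,\dots,z^m$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{m-1}$, with $z^1=0$ if $m=1$. Let $\mu_j$ be the uniform probability measure on $\{z^j\}\times S^{p-1}$, choose $c_j$ so that $g^j(0)=0$, and put $R^2=1+|z^j|^2$.

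At the origin, $\bar g^j_x=-\sigma R^{-\sigma-2}(z^j,0)$. The gradients thus have sum zero, and $K_2=\{0\}\times\mathbb R^p$. On $K_2$, each Hessian is the identity multiplied by

$$\sigma R^{-\sigma-2}\Big(1-\frac{\sigma+2}{pR^2}\Big).$$

This is negative when the simplex is small, and Lemma 4 applies. Q.E.D.

**Remark:** Tameness cannot be replaced in Corollary 3 by any finite order of smoothness. In plane polar coordinates $(r,\phi)$, let

$$g=r^d\big[\cos(d\phi-\log r)+\tfrac12\big],\qquad g(0)=0,$$

where $d\ge5$ is an integer. This function is of class $C^{d-1}$, and

$$\Delta g\ge r^{d-2}\big[d^2/2-(4d^2+1)^{1/2}\big]\ge0.$$

Along a path leaving the origin with a nonzero direction, $\phi$ has a limit while $\log r\to-\infty$. The cosine therefore takes the value $-1$ arbitrarily near the origin. Thus $K_1=\{0\}$, although $K_2=\mathbb R^2$.

For one $C^2$ constraint satisfying (H), Lagrange regularity does survive without tameness. If $f$ is maximized at $\bar x=0$ and has no multiplier, then $\bar f_x\xi^0>0$ for some $\xi^0\in K_2$, and the conclusion of Lemma 1 holds directly for $a=\bar f_x/|\bar f_x|$. In the proof of Theorem 1, $w$ is then $C^2$ near $x_c$, so we may take $W=\mathbb R^n$ and $\pi_c=0$. Inequality (16) is already a contradiction for small $\varepsilon$ and $c$.

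For two constraints even this fails. Let $\chi$ be smooth with period $6$, equal to $t^2-4$ for $|t|\le2$ and positive for $2<|t|\le3$. On the line, take the $C^2$ functions

$$g^1=|x|^3\chi(12\log|x|),\qquad g^2=|x|^3\chi(12\log|x|+3),$$

both zero at $0$. Each has positive second derivative wherever it is negative, so (H) holds. But $C=\{0\}$ and both derivatives vanish there, so the constraints are not Lagrange regular.

These two functions are not plurisubharmonic. Whether $m$ inequality constraints that are $(n-m+1)$-plurisubharmonic and merely of class $C^2$ must be Lagrange regular when $1<m<n$ is not settled here.
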